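# A SHORT PROOF THAT $\tilde\ell$-STABLE FUNCTIONS ON $\mathbb{R}^N$ ARE $C^{1,1}$

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bednařík and Pastor proved that a real function on $\mathbb{R}^N$ which is $\tilde\ell$-stable at a point is of class $C^{1,1}$ near that point. We give a short self-contained proof, with no continuity assumption. Rolle's argument, used twice, yields a first-order expansion along segments. A single inequality for parallelograms then shows both that the derivative is linear and that it is Lipschitz. The only theorem used is that of Weierstrass on extrema of semicontinuous functions on $[0,1]$.

*Keywords:* $C^{1,1}$ function, $\tilde\ell$-stability, Dini derivative, second difference

*MSC 2020:* 26B05, 49J52

## 1. Introduction

Bednařík and Pastor defined $\tilde\ell$-stability in [1] and showed in [2, Theorem 2.1] that it characterizes $C^{1,1}$ functions on $\mathbb{R}^N$. The purpose of this note is to give a simpler proof of their theorem.

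In what follows, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is the open ball with centre $x$ and radius $r$, and $[x,y]$ is the closed segment joining $x$ and $y$. For a real function $f$ on an open subset of $\mathbb{R}^N$ we write

$$f^\ell(x;h)=\liminf_{t\to0+}\frac{f(x+th)-f(x)}{t}.$$

Clearly $f^\ell(x;0)=0$ and $f^\ell(x;th)=tf^\ell(x;h)$ for $t>0$. We call $f$ a $C^{1,1}$ function on an open set if its Fréchet derivative $Df$ exists and is locally Lipschitz there.

**Definition 1.1.** A real function $f$ on an open set $A\subset\mathbb{R}^N$ is *$\tilde\ell$-stable at* $x_0\in A$ if, for some neighbourhood $U\subset A$ of $x_0$ and some $L>0$,

$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\leqslant L\|z-y\|^2\qquad\text{for all } y,z\in U. \tag{1.1}$$

As in [2], the two derivatives in (1.1) are understood to be finite, since otherwise the left-hand side is infinite or undefined. We may always take $U$ open and convex. By positive homogeneity, $f^\ell(y;v)$ is then finite for all $y\in U$ and $v\in\mathbb{R}^N$.

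A function which is $C^{1,1}$ near $x_0$ obviously satisfies (1.1) near $x_0$, so only the converse needs proof. The proof in [2] first obtains smoothness on lines, using a monotonicity theorem for Dini derivatives, a continuity lemma and a theorem of Dini. It then shows that $f$ is both semiconvex and semiconcave, and concludes by [5, Corollary 3.3.8], which rests on distributional derivatives. The shortest route we know from the literature replaces this last citation by the elementary argument of Kryštof and Zajíček [7, Theorem 3.1]. That route still needs the one-dimensional theory, together with the continuity of semiconvex functions and the existence of their subgradients. None of these results is needed below.

Our ingredients have predecessors. The minimum argument in Lemma 2.1 is the one behind Diewert's mean value theorem [6]. Automatic continuity is also known for the related class of $\ell$-stable functions [3]. Expressing a mixed difference through second differences is classical polarization. Closely related estimates lead from a Taylor inequality to a Lipschitz derivative in [4, Theorem 4.1], [7, Theorem 3.1] and [8, Lemma 2.1], where a linear derivative is assumed or has been obtained beforehand.

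The simplification comes from two observations. First, the inequality given by the minimum argument supplies the semicontinuity needed to repeat that argument at a maximum. Second, the parallelogram estimate does not require a linear derivative, and in fact produces one.

We use only the following form of the Weierstrass theorem: *a lower (upper) semicontinuous function $g\colon[0,1]\to\mathbb{R}$ attains its minimum (maximum).*

## 2. Differentiability of $\tilde\ell$-stable functions

We begin with an estimate along a segment.

**Lemma 2.1.** *Let $f$ satisfy (1.1) on an open convex set $U\subset\mathbb{R}^N$. If $x,x+h\in U$ and $w\in[x,x+h]$, then*

$$|f(x+h)-f(x)-f^\ell(w;h)|\leqslant L\|h\|^2. \tag{2.1}$$

*Proof.* Two distinct points of the segment can be written as $y$ and $z=y+\tau h$ with $0<\tau\leqslant1$. Applying (1.1) to them and dividing by $\tau$, we see that

$$|f^\ell(x+th;h)-f^\ell(w;h)|\leqslant L\|h\|^2,\qquad t\in[0,1]. \tag{2.2}$$

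Put $c=f(x+h)-f(x)$ and $g(t)=f(x+th)-ct$ for $t\in[0,1]$. The lower right Dini derivative of $g$ at $t\in[0,1)$ is $f^\ell(x+th;h)-c$. Since $g(0)=g(1)$, a minimum or maximum of $g$, if attained, is attained in $[0,1)$.

For $y\in U$ and $v\in\mathbb{R}^N$, the inequality $f^\ell(y;v)>-\infty$ implies $\liminf_{\tau\to0+}f(y+\tau v)\geqslant f(y)$. Taking $v=\pm h$, we find that $g$ is lower semicontinuous. So $g$ attains its minimum at some $t_1\in[0,1)$, where its lower right derivative is nonnegative. By (2.2),

$$f(x+h)-f(x)=c\leqslant f^\ell(x+t_1h;h)\leqslant f^\ell(w;h)+L\|h\|^2.$$

This is one half of (2.1), and it is now proved for every segment in $U$. In particular, for $y\in U$, $v\in\mathbb{R}^N$ and small $\tau>0$,

$$f(y+\tau v)\leqslant f(y)+\tau f^\ell(y;v)+L\tau^2\|v\|^2,$$

whence $\limsup_{\tau\to0+}f(y+\tau v)\leqslant f(y)$. Taking $v=\pm h$ again, we find that $g$ is also upper semicontinuous. So $g$ attains its maximum at some $t_2\in[0,1)$, where its lower right derivative is nonpositive. By (2.2),

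$$c\geqslant f^\ell(x+t_2h;h)\geqslant f^\ell(w;h)-L\|h\|^2,$$

which is the other half. □

We can now prove the theorem of Bednařík and Pastor.

**Theorem 2.1.** *If a real function $f$ on an open subset of $\mathbb{R}^N$ is $\tilde\ell$-stable at $x_0$, then $f$ is $C^{1,1}$ on a neighbourhood of $x_0$.*

*Proof.* Let (1.1) hold on an open convex set $U\ni x_0$. Suppose that $m\pm u\in U$. By Lemma 2.1 with $w=m$, both $f(m+u)-f(m)$ and $f(m)-f(m-u)$ lie within $L\|u\|^2$ of $f^\ell(m;u)$. Hence

$$|f(m+u)+f(m-u)-2f(m)|\leqslant 2L\|u\|^2. \tag{2.3}$$

Consider a parallelogram with vertices $x,\ x+h,\ x+k,\ x+h+k$ in $U$. Apply (2.3) to its two diagonals, that is, with $m=x+\frac12(h+k)$ and $u=\frac12(h\pm k)$. On subtracting, $f(m)$ cancels and we get

$$\begin{aligned}|f(x+h+k)-f(x+h)-f(x+k)+f(x)|&\leqslant\tfrac L2\bigl(\|h+k\|^2+\|h-k\|^2\bigr)\\&=L\bigl(\|h\|^2+\|k\|^2\bigr).\end{aligned} \tag{2.4}$$

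We first deduce differentiability. Fix $x\in U$ and $h,k\in\mathbb{R}^N$. By (2.1), for each $v$ we have $f(x+tv)=f(x)+tf^\ell(x;v)+O(t^2)$ as $t\to0+$. Replace $h,k$ by $th,tk$ in (2.4), divide by $t$ and let $t\to0+$. This gives

$$f^\ell(x;h+k)=f^\ell(x;h)+f^\ell(x;k).$$

Being additive and positively homogeneous, $f^\ell(x;\cdot)$ is linear. Now (2.1) with $w=x$ shows that it is the Fréchet derivative $Df(x)$.

It remains to show that $Df$ is Lipschitz near $x_0$. Choose $r>0$ with $B(x_0,3r)\subset U$. Let $x,y\in B(x_0,r)$ be distinct, and let $k$ be any vector with $\|k\|=\|y-x\|$. Then $x+k,\ y+k\in U$. Using (2.1) twice, and then (2.4) with $h=y-x$, we obtain

$$|Df(y)k-Df(x)k|\leqslant|f(y+k)-f(y)-f(x+k)+f(x)|+2L\|k\|^2\leqslant4L\|y-x\|\,\|k\|.$$

Thus $\|Df(y)-Df(x)\|\leqslant4L\|y-x\|$ on $B(x_0,r)$. □

**Remark 1.** A few more lines show that if (1.1) holds on an open convex set $U\subset\mathbb{R}^N$, then $Df$ is $L$-Lipschitz on all of $U$. For functions assumed to be differentiable this is known, see [8, Lemma 2.1].

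We have shown that $f$ is differentiable on $U$. By (1.1), the derivative of $t\mapsto f(m+tu)-f(m+tu-u)$ on $[0,1]$ is at most $L\|u\|^2$ in absolute value. By Lagrange's mean value theorem, (2.3) and hence (2.4) hold with $L/2$ in place of $L$.

Given distinct $x,y\in U$ and a unit vector $e$, put $h=(y-x)/n$ and $k=\|h\|e$, with $n\in\mathbb{N}$ so large that $x+k,\ y+k\in U$. Adding the improved inequality (2.4) at the points $x+jh$, $j=0,\dots,n-1$, we get

$$|f(y+k)-f(y)-f(x+k)+f(x)|\leqslant nL\|h\|^2=L\|y-x\|\,\|k\|.$$

Dividing by $\|k\|$ and letting $n\to\infty$ gives $|Df(y)e-Df(x)e|\leqslant L\|y-x\|$. The function $\frac L2\|\cdot\|^2$ shows that the constant cannot be lowered.
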